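# Exact Efficiency Bounds for the Roughness and Scale of a Gaussian Random Field Scanned with Limited Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A power-law Gaussian random field on a grid of $N=n^d$ sites, $d\ge2$, is read in raster order by an estimator that makes $p$ passes and carries $B$ bits from one observation to the next. The roughness lies in a known compact interval. We give explicit matrices $0\prec\mathcal I_1\prec\dots\prec\mathcal I_d$, the last being the Fisher information per site, that determine how well the log-scale and roughness can be estimated. If $B\gg\log n$ and $n^{j-1}\ll pB\ll n^j$, with no upper restriction when $j=d$, the local asymptotic minimax covariance is exactly $\mathcal I_j^{-1}/N$. For $j\ge2$ this covariance is unattainable when $pB=O(n^{j-1})$. In the plane, a single raster pass can therefore be efficient if and only if $B/\sqrt N\to\infty$. With $o(\sqrt N)$ bits, the best efficiency for the roughness tends to zero for very smooth and for very rough fields. The bounds are proved under increasing-domain asymptotics and then transferred to a fixed domain.

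## 1. Introduction

The basic model for an isotropic surface with scale $\phi_1>0$ and roughness $\phi_2>0$ is the Gaussian intrinsic random function with generalized covariance
$$K(h)=\phi_1\Gamma(-\phi_2)\|h\|^{2\phi_2},$$
with the usual logarithmic form at integer $\phi_2$ (Matheron, 1973). Kotharkar and Stein (2025) estimate both parameters on an $n\times n$ grid from squared bilinear differences at two scales, and they prove joint central limit theorems. They argue that the method needs one pass and $O(1)$ working memory, and that it gives up little efficiency in return. We determine how much efficiency any method can retain under such a constraint.

**Single-pass inference.** If the array is stored and can be addressed freely, a fixed stencil does need only constant extra memory. We consider data that arrive in raster order and are lost unless the estimator keeps them. A bilinear difference spans several rows, so its direct evaluation then requires a buffer of order $n$. Differences along a row need no such buffer, but they use no products of values from different rows. It is not evident whether a short sketch of the earlier rows could recover what those products contribute. We show that it recovers nothing to first order.

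**Contribution.** Consider a power-law field on $n^d$ sites with roughness in a known compact interval. Estimators may be randomized, make $p$ raster passes, and have $B$ bits of memory.

1. **Lower bounds.** If $pB=o(n^j)$, no estimator improves on the matrix $\mathcal I_j$ of (3.4) in the local minimax sense. If $j\ge2$ and $pB\le\kappa n^{j-1}$, the normalized risk exceeds this bound by at least $ce^{-C\kappa}$ (Theorem 4.7).
2. **Attainment.** If $B/\log n\to\infty$ and $pB/n^{j-1}\to\infty$, a moment estimator attains $\mathcal I_j^{-1}$ (Theorem 5.3). Both results have fixed-domain versions (Corollary 6.1).
3. **The size of the loss.** In the plane, with one pass and $\log n\ll B\ll n$, the best efficiency for $\phi_2$ is always below one. It is asymptotic to about $0.60\,\phi_2^{-1/2}$ as $\phi_2\to\infty$ and about $4.46\,\phi_2^{1/3}$ as $\phi_2\to0$ (Proposition 7.1).

## 2. Related Work

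**Increment-based estimators.** Chan and Wood (2000), Zhu and Stein (2002) and Kotharkar and Stein (2025) derive limit laws for estimators built from spatial increments. Estimation from line transects is discussed by Davies and Hall (1999) and Gneiting, Ševčíková and Percival (2012). Our case $j=1$ shows that optimally weighted transect statistics cannot be improved by any procedure with $pB=o(n)$.

**Likelihood-based efficiency.** Brouste and Fukasawa (2018) prove local asymptotic normality for fractional Gaussian noise. Simas and Wallin (2026) do so for gridded stationary fields with a power-law spectral tail. Castruccio (2026) proves infill efficiency of maximum likelihood and one-step estimators for a broad class of models. These works place no limit on memory, and their grid information corresponds to our $\mathcal I_d$.

**Limited memory and communication.** For independent data and a parameter of fixed dimension, averaged stochastic approximation can be efficient with a fixed number of registers (Polyak and Juditsky, 1992). The obstruction here comes from spatial dependence.

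The closest lower bound is that of Hadar, Liu, Polyanskiy and Shayevitz (2019). They show that two parties exchanging $b$ bits learn a Gaussian correlation with squared error of order at least $1/b$. The two-group step of our Lemma 4.2 is a form of their inequality, for which we give a short direct proof. Conditioning on a common component to remove dependence is also their device.

Rates for related high-dimensional problems with independent replicates are given by Dagan and Shamir (2018), Rahmani, Yassaee and Aref (2025), and Tan and Han (2026). Our problem has one realization, a growing number of dependent blocks and an unbounded spectrum. The rate remains $N^{-1/2}$, so the question is the exact constant. We know of no earlier result that identifies it.

**Other borrowed tools.** The reduction from memory to communication is standard (Alon, Matias and Szegedy, 1999). Barnes, Han and Özgür (2020) combine the Fisher information of messages with the van Trees inequality. Lemma 4.3 is in the spirit of the Gaussian anticoncentration arguments of Chakrabarti and Regev (2012) and Vidick (2012). Our estimator uses optimal moment weighting (Hansen, 1982) and unbiased rounding with variable-length coding (Alistarh et al., 2017).

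## 3. Methodology: Raster Scans and Slice Information

**Notation.** Let $\Lambda_n=\{0,\dots,n-1\}^d$ and $N=n^d$. Let $\mu$ be the uniform probability measure on $\mathbb T^d=(-\pi,\pi]^d$. The $L^2(\mu)$, operator and Frobenius norms are $\|\cdot\|_\mu$, $\|\cdot\|_2$ and $\|\cdot\|_F$. Fix $0<\nu_0<\nu_1$ and an integer $k>\nu_1-1$. The parameter is
$$\theta=(\log\phi_1,\phi_2)\in\Theta=\mathbb R\times[\nu_0,\nu_1].$$

**Sampling and anchoring.** The lattice spectral density with respect to $\mu$ is
$$f_\theta(\lambda)=\phi_1\,2^{d+2\phi_2}\pi^{d/2}\Gamma(\phi_2+d/2)\sum_{l\in\mathbb Z^d}\|\lambda+2\pi l\|^{-d-2\phi_2}.\tag{3.1}$$
It determines the law of contrasts, the linear combinations that annihilate polynomials of degree at most $k$.

To give the values themselves a law, we subtract the polynomial of degree at most $k$ that interpolates the field on $\mathcal A=\{t\in\Lambda_n:t_1+\dots+t_d\le k\}$. The data are the resulting anchored values $X_t$. Lower bounds for this model remain valid if an unknown polynomial drift is added.

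Let $\mathbf X=(X_t)_{t\in\Lambda_n\setminus\mathcal A}\sim\mathcal N(0,\Sigma_\theta)$. Every $a\in\mathbb R^{\Lambda_n\setminus\mathcal A}$ has a unique extension $Ha\in\mathbb R^{\Lambda_n}$ to a contrast, and
$$a^\top\Sigma_\theta a=\int|\tau_a|^2f_\theta\,d\mu,\qquad \tau_a(\lambda)=\sum_t(Ha)_te^{it\cdot\lambda}.$$
Put $\ell(\lambda)=1+|\log\|\lambda\||$. Locally uniformly in $\theta$,
$$f_\theta(\lambda)\asymp\|\lambda\|^{-d-2\phi_2},\qquad\|\nabla_\theta\log f_\theta\|\lesssim\ell.\tag{3.2}$$
By Parseval's identity, near any $\theta_0$ there is therefore a constant $\sigma>0$ such that, for all $n$,
$$f_\theta\ge\sigma^2,\qquad\Sigma_\theta\succeq\sigma^2I.\tag{3.3}$$

**Streaming estimators.** In raster order $t_1$ varies fastest, then $t_2$, and so on. A *$(p,B)$-estimator* reads the grid $p$ times in this order and maintains a state in $\{0,1\}^B$, starting from a fixed state. Each new state is a measurable function of the old state and the current observation. The estimate is a function of the final state.

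These functions may depend on $n$, on the pass, on the site, and on a random seed independent of the data. Only the state counts as memory. An estimator that does not use the seed is called deterministic.

**Slice information.** A *$j$-slice* is a set of $n^j$ sites that share their last $d-j$ coordinates. Its sites are read consecutively. A 1-slice is a row.

Let $\langle u\rangle_j$ denote the average of $u(\lambda)$ over $\lambda_{j+1},\dots,\lambda_d$. Define
$$\mathcal I_j=\frac12\int\frac{\langle\nabla_\theta f_\theta\rangle_j\,\langle\nabla_\theta f_\theta\rangle_j^\top}{\langle f_\theta^2\rangle_j}\,d\mu,\qquad1\le j\le d.\tag{3.4}$$
These matrices depend on $\theta$ only through $\phi_2$, and $\mathcal I_d$ is the usual Whittle expression for the Fisher information.

Write $f=f_\theta$. Let $\mathcal H_j$ consist of the functions in $L^2(\mu)$ of the form $q(\lambda_1,\dots,\lambda_j)f(\lambda)$. The orthogonal projection onto $\mathcal H_j$ is
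$$\Pi_ju=f\,\langle uf\rangle_j/\langle f^2\rangle_j.$$
With $s_v=v^\top\nabla_\theta\log f$ for $v\in\mathbb R^2$, we have
$$v^\top\mathcal I_jv=\tfrac12\|\Pi_js_v\|_\mu^2.\tag{3.5}$$

**Lemma 3.1 (Strict ordering).** *Each $\mathcal I_j$ is continuous in $\phi_2$, and $0\prec\mathcal I_1\prec\dots\prec\mathcal I_d$.*

*Proof.* See Appendix B. ∎

## 4. Lower bounds under increasing-domain asymptotics

We split the score into two parts. One has variance close to $Nv^\top\mathcal I_jv$. The other corresponds to changing only covariances between different $j$-slices, and an estimator with $pB=o(n^j)$ cannot detect it.

### 4.1. Statistics with rectangular level sets

Suppose the coordinates of a vector are partitioned into blocks. Call a statistic *$b$-rectangular* if it takes at most $2^b$ values and each level set is a Cartesian product over the blocks.

For a deterministic $(p,B)$-estimator, list the states at the ends of all $j$-slices in all passes. A given list occurs exactly when every slice, in every pass, takes its listed entry state to its listed exit state. Hence the list is $pBn^{d-j}$-rectangular for the partition into $j$-slices. It includes the final state.

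Put $\psi(x)=x-1-\log x\ge0$.

**Lemma 4.1 (Conditional moments).** *Let $W$ be standard Gaussian and let $M=M(W)$ be $b$-rectangular. Given $M$, the blocks of $W$ are independent. With $\bar W=\mathbb E(W\mid M)$ and $\mathbf C=\operatorname{Cov}(W\mid M)$,*
$$\mathbb E\{\|\bar W\|^2+\operatorname{tr}\psi(\mathbf C)\}\le2b.$$

*Proof.* A product measure conditioned on a product set is a product measure. The conditional law on a level set of probability $q$ has Kullback–Leibler divergence $\log(1/q)$ from the standard Gaussian law. The average of this divergence is the entropy of $M$, which is at most $b\log2\le b$. Apply Theorem A.2. ∎

In the next two lemmas, $\mathbf X\sim\mathcal N(0,\Sigma)$ has dimension at most $N$, $\Sigma\succeq\sigma^2I$, and $M=M(\mathbf X)$ is $b$-rectangular. Write $\mathbf X=Z+\sigma W$, with $Z$ Gaussian and $W$ an independent standard Gaussian vector. For each value of $Z$, the statistic $M$ is a $b$-rectangular function of $W$.

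The score for a symmetric perturbation $\Delta$ of $\Sigma$ is
$$S_\Delta=\tfrac12\{\mathbf X^\top\Sigma^{-1}\Delta\Sigma^{-1}\mathbf X-\operatorname{tr}(\Sigma^{-1}\Delta)\}.$$

**Lemma 4.2 (Information between blocks).** *If the diagonal blocks of $\Delta$ vanish, then, whatever the number of blocks,*
$$\mathbb E\{\mathbb E(S_\Delta\mid M)^2\}\le8b\,\|\Delta\|_2^2/\sigma^4.$$

*Proof.* Assume $\|\Delta\|_2=1$. Given $\mathbf X$, the vector $W$ has mean $\sigma\Sigma^{-1}\mathbf X$ and covariance $I-\sigma^2\Sigma^{-1}$. Since $\operatorname{tr}\Delta=0$,
$$\mathbb E(W^\top\Delta W\mid\mathbf X)=2\sigma^2S_\Delta.$$
By Jensen's inequality it suffices to bound the second moment of $\mathbb E(W^\top\Delta W\mid M,Z)$ by $32b$. Fix $Z$. By Lemma 4.1 this conditional expectation equals $\bar W^\top\Delta\bar W$.

Split the blocks into two groups, so that $W=(W_1,W_2)$. Let $T$ be the corresponding off-diagonal submatrix of $\Delta$; then $\|T\|_2\le1$. Denote the conditional means by $x,y$ and the conditional covariances by $\mathbf C_1,\mathbf C_2$. The groups are independent both unconditionally and given $M$, so
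$$0=\mathbb E\operatorname{tr}\{(W_1W_1^\top-I)T(W_2W_2^\top-I)T^\top\}
=\mathbb E\operatorname{tr}\{(\mathbf C_1-I+xx^\top)T(\mathbf C_2-I+yy^\top)T^\top\}.$$
Expanding and using $I-\mathbf C_i\preceq I$ gives
$$\mathbb E(x^\top Ty)^2\le\mathbb E\big[\|x\|^2+\|y\|^2-\operatorname{tr}\{(\mathbf C_1-I)T(\mathbf C_2-I)T^\top\}\big].$$

Let $(\alpha_r,e_r)$ and $(\beta_s,e_s')$ be the eigenpairs of $\mathbf C_1$ and $\mathbf C_2$. The trace equals $\sum_{r,s}(\alpha_r-1)(\beta_s-1)(e_r^\top Te_s')^2$. The weights $(e_r^\top Te_s')^2$ have row and column sums at most one. Also
$$\psi(\alpha)+\psi(\beta)+(\alpha-1)(\beta-1)=\psi(\alpha\beta)\ge0.$$
Thus the negative of the trace is at most $\operatorname{tr}\psi(\mathbf C)$. Lemma 4.1 gives $\mathbb E(x^\top Ty)^2\le2b$.

Finally, assign the blocks to the groups by independent fair coins. The average of $x^\top Ty$ over the coins is $\frac14\bar W^\top\Delta\bar W$. Jensen's inequality gives $\mathbb E(\bar W^\top\Delta\bar W)^2\le32b$. ∎

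The next lemma applies when $b$ is an arbitrarily large multiple of $N$.

**Lemma 4.3 (Unrecoverable variance).** *Let $G$ be symmetric with $\|G\|_F\le\beta\sqrt N$. Suppose that $\operatorname{tr}(G\Delta)\ge\alpha N>0$ for some symmetric $\Delta$ with vanishing diagonal blocks and $\|\Delta\|_2\le1$. If $b\le\kappa N$, then*
$$\mathbb E\operatorname{Var}(\mathbf X^\top G\mathbf X\mid M)\ge\tfrac14\sigma^4\alpha^2\exp(-2-64\kappa\beta^2/\alpha^2)\,N.$$

*Proof.* Conditioning on $Z$ as well can only decrease the left side. Let $\bar W$ and $\mathbf C$ be the moments of $W$ given $(M,Z)$, and put $\xi=W-\bar W$. Let $G^\circ$ be $G$ with its diagonal blocks set to zero.

Given $(M,Z)$, the form $\mathbf X^\top G\mathbf X$ is $\sigma^2\xi^\top G^\circ\xi$ plus a sum of functions of single blocks. The blocks of $\xi$ are independent and centered, so these two parts are uncorrelated. Hence
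$$\operatorname{Var}(\mathbf X^\top G\mathbf X\mid M,Z)\ge2\sigma^4\operatorname{tr}(\mathbf CG^\circ\mathbf CG^\circ)\ge2\sigma^4\epsilon^2\|PG^\circ P\|_F^2.$$
Here $\epsilon=\exp(-1-32\kappa\beta^2/\alpha^2)$, and $P$ projects onto the eigenvectors of $\mathbf C$ with eigenvalue at least $\epsilon$.

Let $r$ count the remaining eigenvalues. Lemma 4.1 gives
$$\mathbb Er\le2\kappa N/\psi(\epsilon)\le\alpha^2N/(16\beta^2).$$
So $r\le\alpha^2N/(8\beta^2)$ with probability at least $1/2$. The matrix $G^\circ-PG^\circ P$ has rank at most $2r$ and Frobenius norm at most $\beta\sqrt N$. On that event,
$$\sqrt N\,\|PG^\circ P\|_F\ge\operatorname{tr}(PG^\circ P\Delta)\ge\alpha N-\beta\sqrt{2rN}\ge\alpha N/2.$$
Substitution proves the claim. ∎

*Remark.* For $d=2$, take $\mathbf X^\top G\mathbf X$ to be the sum of squared bilinear differences of a fixed order, and take rows as blocks. The hypotheses hold with $\Delta=G^\circ/\|G^\circ\|_2$. Thus the averaged quadratic variation of Kotharkar and Stein cannot be evaluated with root mean square error $o(N^{-1/2})$ when $pB=O(n)$.

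### 4.2. Decomposition of the score

For a real even function $u$ with $|u|\lesssim\ell$, define a symmetric matrix $\Gamma[u]$ by
$$a^\top\Gamma[u]a=\int|\tau_a|^2uf_\theta\,d\mu,$$
and put $S[u]=S_{\Gamma[u]}$. This is linear in $u$. The score of the full data in direction $v$ is $S[s_v]$.

Throughout this subsection the true parameter is $\theta_n\to\theta_0\in\Theta$, and $S[\cdot]$ is formed at $\theta_n$.

**Lemma 4.4 (Asymptotic isometry).** *Let $u_n$ be real and even, with $|u_n|\le C\ell$ and $u_n\to u$ almost everywhere. Then $N^{-1}\mathbb ES[u_n]^2\to\frac12\|u\|_\mu^2$. For two such sequences,*
$$N^{-1}\mathbb E\,S[u_n]S[u_n']\to\tfrac12\int uu'\,d\mu.$$

*Proof.* See Appendix B. ∎

**Lemma 4.5 (Perturbations between slices).** *Let $z$ be real, even and bounded, with $\langle z\rangle_j=0$. For $t,t'\in\Lambda_n\setminus\mathcal A$, put $\Delta(z)_{tt'}=\int e^{i(t-t')\cdot\lambda}z\,d\mu$. Then $\|\Delta(z)\|_2\le\|z\|_\infty$, the entries within each $j$-slice vanish, and*
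$$\mathbb E\big(S[z/f_{\theta_n}]-S_{\Delta(z)}\big)^2=O(1).$$

*Proof.* The norm bound follows from Parseval's identity. Within a slice the exponential depends only on $\lambda_1,\dots,\lambda_j$, so the entry is zero.

The matrix $H$ differs from extension by zero by a matrix of rank at most $|\mathcal A|$. Hence $R=\Gamma[z/f_{\theta_n}]-\Delta(z)$ has rank at most $2|\mathcal A|$. By (3.3), $|a^\top Ra|\le2\|z\|_\infty\sigma^{-2}a^\top\Sigma a$. Therefore $\mathbb ES_R^2=\frac12\|\Sigma^{-1/2}R\Sigma^{-1/2}\|_F^2$ is bounded. ∎

We consider two conditions on the resources.

* **(A$_j$)** Either $j=d$, or $1\le j<d$ and $p_nB_n=o(n^j)$.
* **(B$_j$)** $2\le j\le d$ and $p_nB_n\le\kappa n^{j-1}$ for a constant $\kappa>0$.

**Proposition 4.6 (Information in the final state).** *Fix $v\ne0$. Let $J_n$ be the Fisher information at $\theta_n$, in direction $v$, of the final state of a deterministic $(p_n,B_n)$-estimator. Evaluate $\mathcal I_j$ at $\theta_0$. Then*
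$$\limsup_n\frac{J_n}N\le\begin{cases}v^\top\mathcal I_jv&\text{under }(\mathrm A_j),\\ v^\top\mathcal I_jv-ce^{-C\kappa}&\text{under }(\mathrm B_j),\end{cases}$$
*where $c,C>0$ depend only on $d,j,\theta_0$ and $v$.*

*Proof.* Let $f$, $s=s_v$ and the projections refer to $\theta_0$. Let $f_n$ and $s_n$ refer to $\theta_n$. If $M_n$ is the final state, then $J_n=\mathbb E\{\mathbb E(S[s_n]\mid M_n)^2\}$.

Let $\chi_\varepsilon$ be the indicator of $|\lambda_1|>\varepsilon$. Multiplication by $\chi_\varepsilon$ commutes with every $\Pi_i$. Put
$$z=\chi_\varepsilon(s-\Pi_js)f,\qquad u_n=s_n-z/f_n.$$
Then $z$ satisfies the hypotheses of Lemma 4.5, and $z=0$ if $j=d$. Lemma 4.4 applies to $u_n$, with limit
$$u=\Pi_js+(1-\chi_\varepsilon)(s-\Pi_js).$$

Apply Lemma 4.2 to $\Delta(z)$ and the list of states at the ends of the $j$-slices. For $j<d$, this list has $o(N)$ bits under either condition. Together with Lemma 4.5, this shows that $\mathbb E(S[z/f_n]\mid M_n)$ has second moment $o(N)$. For fixed $\varepsilon$ we obtain
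$$J_n=\mathbb E\{\mathbb E(S[u_n]\mid M_n)^2\}+o(N)
=\tfrac N2\|u\|_\mu^2-\mathbb E\operatorname{Var}(S[u_n]\mid M_n)+o(N).\tag{4.1}$$
As $\varepsilon\to0$, $u\to\Pi_js$ in $L^2(\mu)$. The first bound follows from (3.5).

Now assume (B$_j$). By Lemma 3.1 we can fix $\eta>0$ such that
$$y=\chi_\eta(\Pi_js-\Pi_{j-1}s)\ne0.$$
This function lies in $\mathcal H_j$ and satisfies $\Pi_{j-1}y=0$. Consequently $\int uy\,d\mu=\|y\|_\mu^2$ for every $\varepsilon$. Also, $yf$ satisfies the hypotheses of Lemma 4.5 with $j-1$ in place of $j$.

Write $S[u_n]=\mathbf X^\top G\mathbf X+\text{constant}$. Lemmas 4.4 and 4.5 and identity (A.1) give
$$\operatorname{tr}\{G\Delta(yf)\}=\mathbb E\,S[u_n]S_{\Delta(yf)}=\tfrac N2\|y\|_\mu^2+o(N).$$
Since $\|u\|_\mu\le\|s\|_\mu$, we also have
$$2\sigma^4\|G\|_F^2\le\mathbb ES[u_n]^2\le\tfrac N2\|s\|_\mu^2+o(N).$$

The list of states at the ends of the $(j-1)$-slices is $\kappa N$-rectangular and includes $M_n$. For large $n$, Lemma 4.3 applies to it with $\Delta=\Delta(yf)/\|yf\|_\infty$ and with $\alpha,\beta$ independent of $\varepsilon$ and $\kappa$. Thus $\mathbb E\operatorname{Var}(S[u_n]\mid M_n)\ge ce^{-C\kappa}N$. Insert this into (4.1) and let $\varepsilon\to0$. ∎

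### 4.3. The local minimax bound

**Theorem 4.7 (Lower bound).** *Let $\theta_0$ be interior to $\Theta$, and let $w_n\to w\ne0$ in $\mathbb R^2$. For real-valued $(p_n,B_n)$-estimators $T_n$, put*
$$\mathcal R=\lim_{R\to\infty}\liminf_{n\to\infty}\ \sup_{\|\theta-\theta_0\|\le R/\sqrt N}N\,\mathbb E_\theta(T_n-w_n^\top\theta)^2.$$
*Evaluate $\mathcal I_j$ at $\theta_0$.*

* *(a) Under (A$_j$), $\mathcal R\ge w^\top\mathcal I_j^{-1}w$.*
* *(b) Under (B$_j$), $\mathcal R\ge w^\top\mathcal I_j^{-1}w+ce^{-C\kappa}$, where $c,C>0$ depend only on $d,j,\theta_0$ and $w$.*

*Both statements also hold along subsequences.*

*Proof.* Take $v=\mathcal I_j^{-1}w$ and put $V=w^\top v=v^\top\mathcal I_jv$. Consider the segment $\theta_0+hv$ with $|h|\le R/(\|v\|\sqrt N)$. Let $\bar J_n$ be the supremum of the information in the final state over this segment and over all deterministic $(p_n,B_n)$-estimators. Proposition 4.6 allows arbitrary sequences of parameters and estimators, so its bounds apply to $\bar J_n$.

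Apply Theorem A.1 for each value of the seed, and then average over the seed. The supremum in the definition of $\mathcal R$ is at least
$$\frac{(w_n^\top v)^2}{\bar J_n/N+\pi^2\|v\|^2/R^2}.$$
Letting $n\to\infty$ and then $R\to\infty$ gives (a). For (b), use in addition $V^2\ge(V+x)(V-x)$ with $x=ce^{-C\kappa}$. ∎

## 5. Moment estimators that attain the bounds

### 5.1. Row differences and optimal weights

Fix an integer $m\ge k+1$ with $2m\ge d+2\nu_1+1$. For $t_1\ge m$, put
$$Y_t=\sum_{i=0}^m(-1)^i\binom miX_{t-ie_1}.$$
This field is stationary, with spectral density $F_\theta=|1-e^{i\lambda_1}|^{2m}f_\theta$. Near the origin its gradient is $O(\|\lambda\|^{2m-1-d-2\phi_2})$. Hence $F_\theta$ is bounded and Lipschitz on the torus, and $F_\theta\gtrsim|\lambda_1|^{2m}$, all locally uniformly in $\theta$.

Fix $j$ and $L\ge m$. Let $\mathcal L$ contain zero and those lags in $\{-L,\dots,L\}^j\times\{0\}^{d-j}$ whose last nonzero coordinate is positive. With $\mathbf c(\lambda)=(\cos h\cdot\lambda)_{h\in\mathcal L}$, define
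$$\gamma_\theta=\int\mathbf cF_\theta\,d\mu,\qquad D_\theta=\frac{\partial\gamma_\theta}{\partial\theta^\top},\qquad\Omega_\theta=2\int\mathbf c\mathbf c^\top F_\theta^2\,d\mu,$$
$$\mathcal I_{j,L}=D_\theta^\top\Omega_\theta^{-1}D_\theta,\qquad A_\theta=\mathcal I_{j,L}^{-1}D_\theta^\top\Omega_\theta^{-1}.$$

Our pilot is the two-scale estimator applied along rows. For a vector $\gamma$ indexed by $\mathcal L$, let
$$q_1=\gamma(0),\qquad q_2=\sum_{i,i'=0}^m\binom mi\binom m{i'}\gamma(|i-i'|e_1).$$
At $\gamma=\gamma_\theta$ these are the variances of the $m$th differences at steps one and two, so $q_2/q_1=4^{\phi_2}$. Define $\tilde\theta(\gamma)$ by
$$\tilde\phi_2=\tfrac12\log_2(q_2/q_1),\qquad\tilde\phi_1=q_1/\gamma_{(0,\tilde\phi_2)}(0).$$
Then $\tilde\theta(\gamma_\theta)=\theta$. In particular $D_\theta$ has rank two, so $\mathcal I_{j,L}$ is invertible. One correction step gives
$$\Psi(\gamma)=\tilde\theta+A_{\tilde\theta}(\gamma-\gamma_{\tilde\theta}).$$

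This map is defined and smooth where $q_1,q_2>0$ and $0<\tilde\phi_2<\nu_1+\frac12$. Since $A_\theta D_\theta=I$ and $A_\theta$ is proportional to $1/\phi_1$,
$$\Psi(\gamma_\theta)=\theta,\qquad\Psi'(\gamma_\theta)=A_\theta,\qquad\Psi(x\gamma)=\Psi(\gamma)+(\log x,0)\quad(x>0).\tag{5.1}$$

**Lemma 5.1 (Finitely many lags).** *As $L\to\infty$, $\mathcal I_{j,L}\to\mathcal I_j$ uniformly for $\phi_2\in[\nu_0,\nu_1]$.*

**Lemma 5.2 (Sample covariances).** *Let $\phi_1=1$ and $\theta_n\to\theta$ in $\Theta$. Let $\mathcal T_n\subset\Lambda_n$ satisfy $|\mathcal T_n|/N\to1$, and suppose that all terms of*
$$\bar\gamma(h)=|\mathcal T_n|^{-1}\sum_{t\in\mathcal T_n}Y_tY_{t-h},\qquad h\in\mathcal L,$$
*are defined. Then $\sqrt N(\bar\gamma-\gamma_{\theta_n})\Rightarrow\mathcal N(0,\Omega_\theta)$, with bounded fourth moments.*

Both lemmas are proved in Appendix B.

### 5.2. Computation in a raster scan

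**Theorem 5.3 (Attainment).** *Let $1\le j\le d$ and $K>0$. Suppose that $B_n/\log n\to\infty$ and $p_nB_n/n^{j-1}\to\infty$. There are $(p_n,B_n)$-estimators $\hat\theta_n$ such that the quadratic Wasserstein distance between the law of $\sqrt N(\hat\theta_n-\theta)$ and $\mathcal N(0,\mathcal I_j^{-1})$ tends to zero, uniformly over $\theta\in\Theta$ with $|\log\phi_1|\le K\log n$. Thus both the law and its second moments converge.*

*Proof.* We first keep $L$ fixed.

*Strips.* For $j\ge2$, put
$$r=\big\lfloor\min(p_n,n^{j-1}/\log n)^{1/(j-1)}\big\rfloor,\qquad a=\lfloor n/r\rfloor.$$
Choose $r^{j-1}$ disjoint cubes of side $a$ in $\{0,\dots,n-1\}^{j-1}$. A strip consists of the sites whose first $j-1$ coordinates lie in one cube. For $j=1$, use the single strip $\Lambda_n$, with $r=1$ and $a=n$.

There are at most $p_n$ strips, $a\to\infty$, and $ra/n\to1$. The number $b_n=(L+1)a^{j-1}$ satisfies $b_n+\log n=o(B_n)$. Choose $\eta_n\to0$ so slowly that $(b_n+\log n)/\eta_n=o(B_n)$.

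Call a site usable if it lies in a strip, has $t_1\ge m$, and is not in the first row. Let $\mathcal T_n$ consist of the sites $t$ for which all $t-h$, $h\in\mathcal L$, are usable and lie in the same strip. Then $|\mathcal T_n|/N\to1$.

*The algorithm.* Let $\delta=n^{-A}$ for a large constant $A$, and make one pass per strip.

1. Round each input to a multiple of $\delta$ and keep the last $m+1$ results. These give $Y_t'$ with $|Y_t'-Y_t|\le2^m\delta$.
2. In the first pass, compute the average $\hat s$ of $|Y_t'|$ over the first row. Let $\zeta$ be the least multiple of $\delta$ exceeding $\eta_n\hat s$.
3. At each usable site of the current strip, form $\tilde Y_t=\zeta\lfloor Y_t'/\zeta+U_t\rfloor$, where the $U_t$ are independent and uniform on $[0,1]$. Keep the last $b_n$ integers $\tilde Y_t/\zeta$ in a buffer, in signed unary notation.
4. If $t\in\mathcal T_n$, add $Y_t'\tilde Y_{t-h}$ to a running sum for each $h\in\mathcal L$. All the required values are in the buffer.

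Let $\hat\gamma$ be the vector of these sums divided by $|\mathcal T_n|$. The output is $\Psi(\hat\gamma)$. The algorithm instead outputs zero if an input exceeds $n^A$ in absolute value, if the buffer needs more than $B_n/2$ bits, or if $\Psi(\hat\gamma)$ is undefined or has norm above $\log^2n$.

Everything outside the buffer takes $O(\log n)$ bits. For large $n$ this is therefore a $(p_n,B_n)$-estimator.

*Overflow.* The variances of the $X_t$ are bounded by a fixed power of $n$. For large $A$, an oversized input thus has probability $O(N^{-2})$.

For the rest of the analysis, measure the field in units of $\sqrt{\phi_1}$, which (5.1) permits. Take $A$ large enough that $\delta\le1/N$ in these units.

Because $F_\theta$ is bounded, a sum of $q$ distinct terms $|Y_t|$ is a $C\sqrt q$-Lipschitz function of a standard Gaussian vector. Its mean is of order $q$. The buffer occupies at most $N$ different nonempty sets of sites, and these sets are deterministic. Theorem A.3 and a union bound show that, with probability $1-O(N^{-2})$,
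$$\hat s\ge c\qquad\text{and}\qquad\sum_{t\text{ in the buffer}}|Y_t'|\le C(b_n+\log n)\ \text{ at all times}.$$
The buffer then needs at most $\sum(|Y_t'|/\zeta+3)=o(B_n)$ bits.

*Rounding error.* Define $\hat\gamma$ as if no overflow stopped the algorithm. Replacing $Y$ by $Y'$ changes $\bar\gamma$ by $O(1/N)$ in $L^4$. Given the field, the errors $\tilde Y_t-Y_t'$ are independent, centered and bounded by $\zeta$. Their contribution to $\hat\gamma(h)$ therefore has conditional fourth moment at most
$$3\zeta^4|\mathcal T_n|^{-4}\Big(\sum_{t\in\mathcal T_n}Y_t'^2\Big)^2.$$
Here $\zeta\le\eta_n\hat s+1/N$, and both $\hat s$ and $N^{-1}\sum Y_t'^2$ have bounded moments of every order. Hence $\sqrt N(\hat\gamma-\bar\gamma)\to0$ in $L^4$.

*The limit.* By Lemma 5.2 and Markov's inequality, $\|\hat\gamma-\gamma_\theta\|$ exceeds a small fixed constant with probability $O(N^{-2})$. Outside this event and the overflow events, (5.1) gives
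$$\hat\theta_n-\theta=A_\theta(\hat\gamma-\gamma_\theta)+O(\|\hat\gamma-\gamma_\theta\|^2).$$
On the exceptional events the error is $O(\log^2n)$. It follows that
$$\sqrt N(\hat\theta_n-\theta)-\sqrt NA_\theta(\bar\gamma-\gamma_\theta)\to0\quad\text{in }L^2.$$

Since $A_\theta\Omega_\theta A_\theta^\top=\mathcal I_{j,L}^{-1}$, Lemma 5.2 proves the assertion with $\mathcal I_{j,L}$ in place of $\mathcal I_j$. Uniformity follows by passing to subsequences along which $\phi_2$ converges. Finally, let $L=L_n\to\infty$ slowly enough to preserve the memory bound and this uniform convergence, and apply Lemma 5.1. ∎

**Corollary 5.4 (Sharp thresholds).** *Assume $B_n/\log n\to\infty$ and $2\le j\le d$. Fix an interior $\theta_0$ and $w_n=w\ne0$, and define $\mathcal R$ with $\limsup$ in place of $\liminf$. Estimators with $\mathcal R\le w^\top\mathcal I_j^{-1}w$ exist if and only if $p_nB_n/n^{j-1}\to\infty$.*

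*Proof.* Theorem 5.3 gives sufficiency. If the ratio is bounded along a subsequence, Theorem 4.7(b) applies along it. ∎

*Remark.* For $j=1$ and fixed $L$, the last $L+1$ values of $Y'$ can be stored without further rounding. One pass with a fixed number of $O(\log n)$-bit registers then gives covariance $\mathcal I_{1,L}^{-1}$. Constant working memory in the usual sense therefore comes arbitrarily close to the bound $\mathcal I_1^{-1}$.

## 6. Transfer to a fixed domain

Now observe the anchored field at the sites $t/n$, $t\in\Lambda_n$. We use the self-similarity argument of Kotharkar and Stein (2025). These data have the unit-lattice law with parameter $(\log\phi_1-2\phi_2\log n,\phi_2)$. Put
$$V_j(\phi_2)=(\mathcal I_j^{-1})_{22}.$$

**Corollary 6.1 (Fixed-domain bounds).** *For $(p_n,B_n)$-estimators, consider the normalized errors*
$$E_{1,n}=\frac{\sqrt N}{2\log n}(\log\hat\phi_1-\log\phi_1),\qquad E_{2,n}=\sqrt N(\hat\phi_2-\phi_2).$$

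* *(a) Let $U$ be a neighborhood of $(\phi_1^0,\phi_2^0)$, where $\nu_0<\phi_2^0<\nu_1$. Under (A$_j$), $\liminf_n\sup_U\mathbb EE_{i,n}^2\ge V_j(\phi_2^0)$ for $i=1,2$. Under (B$_j$) this bound increases by $ce^{-C\kappa}$, with constants independent of $U$.*
* *(b) Under the resource conditions of Theorem 5.3, there are estimators such that, at every $\theta\in\Theta$, $(E_{1,n},E_{2,n})\Rightarrow(\xi,\xi)$ with $\xi\sim\mathcal N(0,V_j(\phi_2))$. Second moments also converge.*

*Proof.* For (a), multiply the inputs by the known constant $n^{\phi_2^0}$. This preserves the class of $(p_n,B_n)$-estimators. The lattice parameter becomes
$$\vartheta=\big(\log\phi_1-2(\phi_2-\phi_2^0)\log n,\ \phi_2\big).$$
For large $n$, its neighborhoods of radius $R/\sqrt N$ correspond to subsets of $U$. Up to known additive constants, the two targets are $w_n^\top\vartheta$ with $w_n=(1/(2\log n),1)$ and $w_n=(0,1)$. Both vectors converge to $(0,1)$, so Theorem 4.7 applies.

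For (b), apply Theorem 5.3 with $K>2\nu_1$ to the original inputs. Set $\hat\phi_2=\hat\theta_{n,2}$ and $\log\hat\phi_1=\hat\theta_{n,1}+2\hat\theta_{n,2}\log n$. ∎

## 7. The cost of small memory in the plane

Let $d=2$. With one pass and $\log n\ll B\ll n$, the best efficiency for the roughness is $V_2/V_1$. By Corollary 6.1, the same ratio governs the scale on a fixed domain. Lemma 3.1 shows that it is less than one.

**Proposition 7.1 (Smooth and rough limits).** *As $\phi_2\to\infty$,*
$$V_1\sim\sqrt{32\phi_2/\pi},\qquad V_2\to\{2\operatorname{Var}_\mu(\log\|\lambda\|)\}^{-1}\approx1.91.$$
*As $\phi_2\to0$,*
$$V_1\sim3\sqrt3\,(2\pi)^{-4/3}\phi_2^{2/3},\qquad V_2\sim2\phi_2.$$

*Proof.* See Appendix B. ∎

## 8. Discussion

For a planar field in a single raster pass, a fixed number of registers gives the rate $N^{-1/2}$ and comes arbitrarily close to the covariance $\mathcal I_1^{-1}/N$. No choice of stencil, sketch or nonlinear statistic improves on that covariance with $o(\sqrt N)$ bits. Full efficiency requires a number of bits per column that tends to infinity, however slowly. This settles how far the efficiency of single-pass, constant-memory estimators can be improved when the data arrive in raster order.

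We have not found the exact risk in the transition range $pB\sim\kappa n^{j-1}$, and we do not claim that the gap $e^{-C\kappa}$ is sharp. The results are specific to raster order and are proved only for the exact power-law model.

## Appendix A. External results

**Theorem A.1 (van Trees inequality; Gill and Levit, 1995).** *Let $M$ take finitely many values, with probabilities that are positive and continuously differentiable in $h\in[-r,r]$. Suppose its Fisher information is at most $\bar J$. Under the prior density $r^{-1}\cos^2(\pi h/2r)$, every estimator of $c_0+c_1h$ based on $M$ has Bayes quadratic risk at least $c_1^2/(\bar J+\pi^2/r^2)$.*

In our application the Gaussian laws are equivalent and smooth in $h$, so states of probability zero can be discarded.

**Theorem A.2 (Gaussian maximum entropy; Cover and Thomas, 2006).** *A law with mean $x$ and positive definite covariance $\mathbf C$ has Kullback–Leibler divergence at least $\frac12\{\|x\|^2+\operatorname{tr}\psi(\mathbf C)\}$ from the standard Gaussian law.*

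**Theorem A.3 (Gaussian concentration; Boucheron, Lugosi and Massart, 2013).** *If $W$ is standard Gaussian and $g$ is $L$-Lipschitz, then $\mathbb P\{|g(W)-\mathbb Eg(W)|>x\}\le2e^{-x^2/(2L^2)}$.*

We also use the following form of Wick's formula. For $\mathbf X\sim\mathcal N(0,\Sigma)$ and symmetric $G,G'$,
$$\operatorname{Cov}(\mathbf X^\top G\mathbf X,\mathbf X^\top G'\mathbf X)=2\operatorname{tr}(G\Sigma G'\Sigma).\tag{A.1}$$

## Appendix B. Remaining proofs

### Proof of Lemma 3.1

By Cauchy–Schwarz and (3.2), the integrand in (3.4) is bounded by $C\langle\ell^2\rangle_j$. Dominated convergence gives continuity.

Fix $v\ne0$. Unfolding the sum in (3.1) shows that $\langle f\rangle_1$ equals
$$\phi_1\sum_{l\in\mathbb Z}|\lambda_1+2\pi l|^{-1-2\phi_2}$$
times a smooth positive function of $\phi_2$. Its logarithmic derivative in direction $v$ is $-2v_2\log|\lambda_1|+O(1)$ near zero, and equals $v_1$ if $v_2=0$. This derivative is not identically zero, so $\mathcal I_1\succ0$.

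The spaces $\mathcal H_j$ increase with $j$, so
$$v^\top(\mathcal I_j-\mathcal I_{j-1})v=\tfrac12\|\Pi_js_v-\Pi_{j-1}s_v\|_\mu^2.$$
Suppose this vanishes. Then $q=(\Pi_js_v)/f$ does not depend on $\lambda_j$. But $q$ is a symmetric function of $\lambda_1,\dots,\lambda_j$, so it is constant. Since $qf\in L^2(\mu)$ and $f\notin L^2(\mu)$, the constant is zero. This contradicts $\mathcal I_j\succeq\mathcal I_1\succ0$. ∎

### Proof of Lemma 4.4

Write $f=f_{\theta_n}$ and $F=F_{\theta_n}$. Let $\mathcal P$ be the complex span of the $\tau_a$. It consists of the trigonometric polynomials with frequencies in $\Lambda_n$ whose derivatives of order at most $k$ vanish at zero.

Let $P$ be the orthogonal projection of $L^2(\mu)$ onto $\sqrt f\,\mathcal P$. The diagonal of its kernel is
$$\rho_n(\lambda)=\sup_{0\ne\tau\in\mathcal P}\frac{f(\lambda)|\tau(\lambda)|^2}{\int|\tau|^2f\,d\mu},\qquad\text{with}\quad\int\rho_n\,d\mu=\dim\mathcal P\le N.$$
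Regard $u_n$ as a multiplication operator. Then $\Sigma^{-1/2}\Gamma[u_n]\Sigma^{-1/2}$ is the matrix of $Pu_nP$ in an orthonormal basis. Hence
$$2\,\mathbb ES[u_n]^2=\|Pu_nP\|_F^2=\int u_n^2\rho_n\,d\mu-\|(I-P)u_nP\|_F^2.\tag{B.1}$$

*The first term.* We use the classical Fejér test function for Christoffel functions (see Máté, Nevai and Totik, 1991), multiplied by the row filter:
$$\tau(\xi)=(1-e^{i\xi_1})^m\sum_{t\in\Lambda_{n-m}}e^{it\cdot(\xi-\lambda)}\in\mathcal P.$$
Let $\Phi$ be the product Fejér kernel of order $n-m$. Since $F$ is Lipschitz,
$$\rho_n(\lambda)\ge\frac{(n-m)^dF(\lambda)}{(\Phi*F)(\lambda)}\ge\frac{(n-m)^dF(\lambda)}{F(\lambda)+Cn^{-1}\log n}.$$
Where $|\lambda_1|\ge n^{-1/(4m)}$ we have $F\gtrsim n^{-1/2}$, and hence $\rho_n/N\ge1-Cn^{-1/2}\log n$. The bound on the total mass of $\rho_n$ now gives
$$\int|\rho_n/N-1|\,d\mu\le2\int(1-\rho_n/N)_+\,d\mu\lesssim n^{-1/(4m)}.\tag{B.2}$$

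For $\tau\in\mathcal P$, Taylor's theorem and Cauchy–Schwarz give
$$|\tau(\lambda)|^2\lesssim N(n\|\lambda\|)^{2k+2}\|\tau\|_\mu^2.$$
By (3.2) and (3.3), it follows that $\rho_n(\lambda)/N\lesssim n^{2k+2}\|\lambda\|^{2(k+1-\nu_1)-d}$. For a sufficiently large constant $A$, the integral of $\ell^2(1+\rho_n/N)$ over $\|\lambda\|<n^{-A}$ therefore tends to zero. Outside this ball $\ell\lesssim\log n$, and (B.2) applies. Thus
$$\int\ell^2\,|\rho_n/N-1|\,d\mu\to0.\tag{B.3}$$
Dominated convergence gives $N^{-1}\int u_n^2\rho_n\,d\mu\to\|u\|_\mu^2$.

*The second term.* Let $q$ be a fixed trigonometric polynomial. If $\tau\in\mathcal P$ has no frequency within distance $\deg q$ of the boundary of $\Lambda_n$, then $q\tau\in\mathcal P$. Such $\tau$ form a subspace of codimension $O(n^{d-1})$. Hence $(I-P)qP$ has rank $O(n^{d-1})$ and bounded operator norm, so its squared Frobenius norm is $o(N)$.

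By (B.3),
$$\|(I-P)(u_n-q)P\|_F^2\le\int|u_n-q|^2\rho_n\,d\mu=N\|u-q\|_\mu^2+o(N).$$
Letting $q$ approach $u$ in $L^2(\mu)$ shows that the last term of (B.1) is $o(N)$. The covariance statement follows by polarization. ∎

### Proof of Lemma 5.1

The number $2v^\top\mathcal I_{j,L}v$ is the squared norm of the projection of $s_v$ onto the span of the functions $F_\theta\cos(h\cdot\lambda)$, $h\in\mathcal L$. These spans increase with $L$ and lie in $\mathcal H_j$.

The even function $\Pi_js_v$ can be written as $q(\lambda_1,\dots,\lambda_j)F_\theta$, where $q$ is square integrable for the finite measure $\langle F_\theta^2\rangle_j\,d\mu$. Cosine polynomials are dense among even functions in that $L^2$ space. Hence $\mathcal I_{j,L}\uparrow\mathcal I_j$ for each $\phi_2$. Dini's theorem, applied to $\operatorname{tr}(\mathcal I_j-\mathcal I_{j,L})$, gives uniformity. ∎

### Proof of Lemma 5.2

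Let $\gamma_n(\cdot)$ be the covariance function of $Y$ under $\theta_n$. It converges in $\ell^2(\mathbb Z^d)$, because $F_{\theta_n}\to F_\theta$ in $L^2(\mu)$. With $u=t-t'$, Wick's formula gives
$$\operatorname{Cov}(Y_tY_{t-h},Y_{t'}Y_{t'-h'})=\gamma_n(u)\gamma_n(u-h+h')+\gamma_n(u+h')\gamma_n(u-h).$$
The right side converges in $\ell^1$ as a function of $u$. For each fixed $u$, the proportion of $t\in\mathcal T_n$ with $t-u\in\mathcal T_n$ tends to one. Summing over $u$ and applying Parseval's identity gives $N\operatorname{Cov}(\bar\gamma)\to\Omega_\theta$.

A fixed linear combination of the entries of $\sqrt N(\bar\gamma-\gamma_{\theta_n})$ can be written as $\sum_i\omega_i(\xi_i^2-1)$, with independent standard normal $\xi_i$. The sum $\sum_i\omega_i^2$ is bounded. Also $\max_i|\omega_i|=O(N^{-1/2})$, because $\mathcal L$ is fixed and the covariance matrix of $Y$ has bounded operator norm. All cumulants of order at least three therefore tend to zero, which proves both claims. ∎

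### Proof of Proposition 7.1

Write $\nu=\phi_2$, $\dot f=\partial_\nu f$ and $s=\dot f/f$. By (3.5),
$$1/V_j=\tfrac12\min_{c\in\mathbb R}\|\Pi_j(s-c)\|_\mu^2.$$
This is unchanged when $f$ is multiplied by a smooth positive function of $\nu$.

*Smooth limit.* Take $f=\sum_l\|\lambda+2\pi l\|^{-2-2\nu}$ and $\nu\ge1$. Since $\log f$ is convex in $\nu$, the function $s$ increases to $-2\log\|\lambda\|$. It is therefore dominated by $C\ell$, and the limit of $V_2$ follows.

For $V_1$, put
$$q=\frac{\langle f\rangle_1^2}{\langle f^2\rangle_1},\qquad f_1(x)=\sum_{l\in\mathbb Z}|x+2\pi l|^{-1-2\nu},\qquad\beta(\nu)=\int_{\mathbb R}(1+y^2)^{-1-\nu}dy\sim\sqrt{\pi/\nu}.$$
Then $\langle f\rangle_1=\beta(\nu)f_1/(2\pi)$, and
$$1/V_1=\min_c\frac1{4\pi}\int_{-\pi}^{\pi}q(x)\{\partial_\nu\log f_1(x)-c\}^2dx.$$
As before, $\partial_\nu\log f_1$ increases to $-2\log|x|$.

The ratios $f_1/|x|^{-1-2\nu}$ and $f/\|\lambda\|^{-2-2\nu}$ are bounded. They tend to one locally uniformly in the open interval and the open square, respectively. Keeping only the squares of the terms with $l_1=0$ gives
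$$\langle f^2\rangle_1(x)\ge\beta(2\nu+1)|x|^{-3-4\nu}/(2\pi).$$
For $0<|x|<\pi$ this is an asymptotic equality, since the integral over $\lambda_2$ concentrates at zero. Hence $\sqrt\nu\,q(x)\to|x|/\sqrt{2\pi}$ boundedly.

Under the density $|x|/\pi^2$ on $(-\pi,\pi)$, the variance of $2\log|x|$ is one. Dominated convergence therefore gives
$$\sqrt\nu/V_1\to\frac{\pi}{4\sqrt{2\pi}}=\sqrt{\pi/32}.$$

*Rough limit.* Take $f=4\pi\nu\sum_l\|\lambda+2\pi l\|^{-2-2\nu}$. Compare the sum over $l\ne0$, cell by cell, with
$$(2\pi)^{-2}\int_{\|\omega\|>1}\|\omega\|^{-2-2\nu}d\omega=\frac1{4\pi\nu}.$$
The difference and its $\nu$-derivative are bounded for $\nu\le1$. Thus, uniformly in $\lambda$,
$$f=1+4\pi\nu\|\lambda\|^{-2-2\nu}+O(\nu),\qquad\dot f=4\pi\|\lambda\|^{-2-2\nu}(1-2\nu\log\|\lambda\|)+O(1).$$

Substitute $\lambda=\sqrt\nu\,\xi$. Then $\nu s\to4\pi/(\|\xi\|^2+4\pi)$. It is dominated by $C\|\xi\|^{-2}$ for $\|\xi\|\ge1$, and by $C(1+|\log\|\xi\||)$ otherwise. Hence $\nu\|s\|_\mu^2\to1$ and $\int|s|\,d\mu=O(\log(1/\nu))$. This gives $V_2\sim2\nu$.

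For $V_1$, put $g=|\langle\dot f\rangle_1|/\langle f^2\rangle_1^{1/2}$ and substitute $\lambda_1=\nu^{2/3}y$. For fixed $y\ne0$,
$$\nu^{2/3}\langle\dot f\rangle_1\to2\pi/|y|,\qquad\langle f^2\rangle_1\to1+4\pi^2/|y|^3.$$
The bounds
$$|\langle\dot f\rangle_1|\lesssim|\lambda_1|^{-1-2\nu}(1+\nu|\log|\lambda_1||),\qquad\langle f^2\rangle_1\gtrsim1+\nu^2|\lambda_1|^{-3-4\nu}$$
give $\nu^{2/3}g\lesssim\min(1,1/|y|)$. Therefore
$$\nu^{2/3}\|\Pi_1s\|_\mu^2\to4\pi\int_0^\infty\frac{y\,dy}{y^3+4\pi^2}=\frac{2(2\pi)^{4/3}}{3\sqrt3}.$$
Minimizing over $c$ does not affect the leading term, because $\|\Pi_11\|_\mu\to1$ and
$$\Big|\int\Pi_1s\,d\mu\Big|\le\int g\,d\mu=O(\log(1/\nu)).$$
The stated asymptotic formula for $V_1$ follows. ∎

## References

Alistarh, D., Grubic, D., Li, J., Tomioka, R. and Vojnović, M. (2017). QSGD: Communication-efficient SGD via gradient quantization and encoding. *NeurIPS*.

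Alon, N., Matias, Y. and Szegedy, M. (1999). The space complexity of approximating the frequency moments. *J. Comput. System Sci.* 58.

Barnes, L. P., Han, Y. and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *J. Mach. Learn. Res.* 21.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Brouste, A. and Fukasawa, M. (2018). Local asymptotic normality property for fractional Gaussian noise under high-frequency observations. *Ann. Statist.* 46.

Castruccio, S. (2026). Efficient estimation for Gaussian fields under infill asymptotics: a unified theory. arXiv:2612.19977.

Chakrabarti, A. and Regev, O. (2012). An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.* 41.

Chan, G. and Wood, A. T. A. (2000). Increment-based estimators of fractal dimension for two-dimensional surface data. *Statist. Sinica* 10.

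Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*, 2nd ed. Wiley.

Dagan, Y. and Shamir, O. (2018). Detecting correlations with little memory and communication. *COLT*. arXiv:1803.01420.

Davies, S. and Hall, P. (1999). Fractal analysis of surface roughness by using spatial data. *J. R. Stat. Soc. B* 61.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Gneiting, T., Ševčíková, H. and Percival, D. B. (2012). Estimators of fractal dimension: assessing the roughness of time series and spatial data. *Statist. Sci.* 27.

Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. (2019). Communication complexity of estimating correlations. *STOC*. arXiv:1901.09100.

Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. *Econometrica* 50.

Kotharkar, V. and Stein, M. L. (2025). Fixed and increasing domain asymptotics for the roughness and scale of isotropic Gaussian random fields. arXiv:2510.26045.

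Máté, A., Nevai, P. and Totik, V. (1991). Szegő's extremum problem on the unit circle. *Ann. of Math.* 134.

Matheron, G. (1973). The intrinsic random functions and their applications. *Adv. Appl. Probab.* 5.

Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30.

Rahmani, M. R., Yassaee, M. H. and Aref, M. R. (2025). Fundamental limits of distributed covariance matrix estimation via a conditional strong data processing inequality. arXiv:2507.16953.

Simas, A. B. and Wallin, J. (2026). Local asymptotic normality for spectral-tail likelihoods under fixed-domain sampling. arXiv:2610.09105.

Tan, J. Y. and Han, G. (2026). Information-theoretic bounds for sparse covariance estimation in the vertical-split distributed model. arXiv:2606.07124.

Vidick, T. (2012). A concentration inequality for the overlap of a vector on a large set, with application to the communication complexity of the Gap-Hamming-Distance problem. *Chicago J. Theoret. Comput. Sci.*

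Zhu, Z. and Stein, M. L. (2002). Parameter estimation for fractional Brownian surfaces. *Statist. Sinica* 12.
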